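\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\dd}{{\rm d}}
\newcommand{\ii}{{\rm i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diag}{diag}

\title[Products of Wishart matrices]{Products of Wishart matrices: infinite divisibility of the trace and ageing of the smallest eigenvalue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Baricz et al. \cite{BPSS26} determined when a product of two independent gamma random variables is new worse than used (NWU), and showed that its survival function is then hyperbolically completely monotone (HCM). We study the corresponding questions for matrices. Let $X$ be the symmetrized product of any finite number of independent real, complex or quaternion Wishart and inverse Wishart matrices, all nonsingular and with identity scale. We prove that the trace of $X$ is a generalized gamma convolution. In particular, the squared Frobenius norm of a product of independent standard Gaussian matrices of arbitrary sizes is infinitely divisible. We also determine when the smallest eigenvalue of $X$ is NWU. For a product of independent standard Gaussian matrices we prove that, whenever the smallest nonzero squared singular value is NWU, its survival function is HCM, its hazard rate is a Stieltjes function and its Mills ratio is a complete Bernstein function. The main tool is a new closure theorem: a convergent integral of HCM edge weights over a graph drawn without crossings on a cylinder is an HCM function of the twist around the cylinder.
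\end{abstract}

\maketitle

\section{\bf Introduction and Motivation}

Let $\mathbb{F}$ be the real, complex or quaternion numbers, and let $\theta=\frac12,$ $1$ or $2$, respectively. Let $\Omega$ be the cone of positive definite $n\times n$ matrices over $\mathbb{F}$, and put
$$\delta=(n-1)\theta,\qquad \dd\mu(A)=(\det A)^{-1-\delta}\,\dd A,$$
where $\det A$ is the product of the eigenvalues of $A$. The Wishart distribution with shape $a>\delta$ is
\begin{equation}\label{wishart}
\frac{1}{\Gamma_\Omega(a)}(\det A)^{a}e^{-\tr A}\,\dd\mu(A),\qquad A\in\Omega,
\end{equation}
where $\Gamma_\Omega(a)$ is the normalizing constant. Thus the scale matrix is always the identity. We call a matrix \emph{standard Gaussian} if its entries are independent, with density proportional to $e^{-|g|^2}$ on $\mathbb{F}$. If $G$ is such a matrix of size $d\times n$ and $d\geq n$, then $G^*G$ is Wishart with shape $\theta d$.

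\begin{definition}\label{def product}
{\em Write $A\circ B=A^{1/2}BA^{1/2}$. Let $p,q\geq0$ and $p+q\geq1$. Let $W_1,\dots,W_p,V_1,\dots,V_q$ be independent Wishart matrices with shapes $a_1,\dots,a_p,b_1,\dots,b_q>\delta$. We call
\begin{equation}\label{product}
X=W_1\circ\cdots\circ W_p\circ V_1^{-1}\circ\cdots\circ V_q^{-1}
\end{equation}
a {\it Wishart product}. We put $\alpha_k=a_k-\delta$, and we denote by $S(x)=\mathbb{P}(\lambda_{\min}(X)>x)$ the survival function of the smallest eigenvalue of $X$.}
\end{definition}

The law of $X$ depends neither on the order of the factors nor on the bracketing (see Section 2). For $n=1$, $p=2$ and $q=0$ it is the gamma-gamma distribution. Baricz et al. \cite{BPSS26}, answering a question from \cite{BPV11}, proved that this distribution is NWU exactly when $\min\{a_1,a_2\}\leq1$. They showed that $S$ is then the Laplace transform of a generalized gamma convolution, so that the hazard rate is a Stieltjes function. Their proof uses Bondesson's theory \cite{Bo92,Bo15}, by which every product of independent gamma and inverse gamma variables is a generalized gamma convolution. This contains the infinite divisibility of the inverse gamma and $F$ distributions \cite{Gr76,IK79}.

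The gamma-gamma distribution models a signal which is scattered twice. With several antennas and several layers of scatterers, the channel becomes a product of Gaussian matrices \cite{AIK13}. Its total gain is $\tr X$, and the gain of its weakest mode is $\lambda_{\min}(X)$. It is therefore natural to ask whether the scalar theory survives for noncommuting factors. The scalar proofs do not apply, because the trace and the smallest eigenvalue of a product are not determined by those of its factors.

For a single Gaussian matrix, the law of the smallest singular value was studied by Edelman \cite{Ed88}. For products of complex Gaussian matrices there are determinantal formulas \cite{AIK13,KZ14}, which lead to differential equations and large gap asymptotics \cite{WF17,CGS19}. Such formulas are not available for real matrices. Recent work on Gaussian products gives small ball asymptotics for the Frobenius norm \cite{Ti26}, and the expected smallest singular value of a Gaussian matrix times a fixed matrix is estimated in \cite{LP26}. We know of no earlier result on infinite divisibility for matrix products of arbitrary length.

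In this paper we prove that \emph{the trace of every Wishart product is a generalized gamma convolution}. Hence it is infinitely divisible, self-decomposable and unimodal. We show that $\lambda_{\min}(X)$ is NWU if and only if some $\alpha_k\leq1$. If some $\alpha_k$ equals $1$ or $1-\theta$, we prove the much stronger statement that $S$ is HCM. These two values cover every product of standard Gaussian matrices for which the NWU property holds, including products of real square matrices. For $n\geq2$ we do not decide the HCM property in the remaining NWU cases.

The proofs have two parts. First we write the relevant survival function as an integral of a product of HCM functions, one for each edge of a lattice on a cylinder. The variable $x$ enters as a twist around the cylinder. Then we prove that every convergent integral of this kind is HCM. When the graph is a single cycle, this is Bondesson's theorem on multiplicative convolutions of HCM functions.

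Section 2 collects the known results that we use. The closure theorem is proved in Section 3, and the integral representations are derived in Section 4. Section 5 contains the results on Wishart and Gaussian products, and Section 6 is a summary.

\section{\bf Preliminary Results}

A positive random variable with survival function $S$ is NWU if $S(x+y)\geq S(x)S(y)$ for all $x,y>0$. It is \emph{new better than used} (NBU) if the reverse inequality holds. It has a \emph{decreasing failure rate} (DFR) if $S$ is log-convex. Complete monotonicity of $S$ implies DFR, and DFR implies NWU. The hazard rate is $-S'/S$, and the Mills ratio is its reciprocal.

A function $f:(0,\infty)\to(0,\infty)$ is HCM if, for each $u>0$, the product $f(uv)f(u/v)$ is a completely monotone function of $v+1/v$. A \emph{generalized gamma convolution} is a distribution with Laplace transform
\begin{equation}\label{thorin}
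\exp\left(-cx-\int_0^\infty\log\left(1+\frac xt\right)\dd T(t)\right),
\end{equation}
where $c\geq0$ and $T$ is a nonnegative measure. For Stieltjes, complete Bernstein and Thorin--Bernstein functions we refer to \cite{SSV12}. The following facts are in \cite[Chapters 5 and 6]{Bo92}.

\begin{lemma}\label{bondesson}
The following statements hold.
\begin{enumerate}
\item[\bf a.] The functions $x^\nu$, $e^{-cx}$, $e^{-c/x}$ and $(1+cx)^{-\gamma}$ are HCM for $\nu\in\R$ and $c,\gamma\geq0$. The HCM class is closed under changes of scale, products, and finite positive pointwise limits.
\item[\bf b.] Every HCM function is a pointwise limit of finite products $Cx^\nu\prod_j(1+c_jx)^{-\gamma_j}$ with $C,c_j,\gamma_j>0$. It extends to a holomorphic function without zeros in $\C\setminus(-\infty,0]$.
\item[\bf c.] A function $f$ is the Laplace transform of a generalized gamma convolution if and only if it is HCM and $f(0^+)=1$.
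\item[\bf d.] A distribution with an HCM density is a generalized gamma convolution.
\end{enumerate}
\end{lemma}

We verify the HCM property through the next criterion, which is a form of the Pick function characterization in \cite{Bo92}.

\begin{lemma}\label{criterion}
Let $F$ be holomorphic in the strip $|\im y|<\pi$ and positive on $\R$. If $\tau\mapsto|F(y+\ii\tau)|$ is nondecreasing on $[0,\pi)$ for every real $y$, then $f(x)=F(\log x)$ is HCM.
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{criterion}]
The function $F$ has no zeros. Thus $g(x)=-xf'(x)/f(x)$ is holomorphic in the cut plane and real on $(0,\infty)$, and $\im g(e^{y+\ii\tau})=\partial_\tau\log|F(y+\ii\tau)|\geq0$ for $0<\tau<\pi$. Nevanlinna's representation gives
$$g(x)=c_0+c_1x+\int_{[0,\infty)}\left(\frac1{1+t}-\frac1{x+t}\right)\dd\sigma(t),$$
where $c_1\geq0$, $\sigma\geq0$ and $\int(1+t)^{-2}\dd\sigma(t)<\infty$. An atom of mass $m$ at $t>0$ contributes to $f$ a power of $x$ times $(x+t)^{-m/t}$. An atom at $0$ contributes $x^{-m}e^{-m/x}$. Now approximate $\sigma$ by finitely supported measures and use Lemma \ref{bondesson}a.
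\end{proof}

For $s\in\C^n$ and $a\in\C$ we write $\Sigma s=s_1+\dots+s_n$ and $s+a=(s_1+a,\dots,s_n+a)$. We denote Lebesgue measure on a product of vertical lines by $|\dd s|$, and we put
$$w_\theta(s)=\prod_{j\neq k}\frac{\Gamma(\theta+s_j-s_k)}{\Gamma(s_j-s_k)}.$$
On $(\ii\R)^n$ this function is nonnegative and of polynomial growth. A function or a distribution on $\Omega$ is called \emph{invariant} if it is unchanged by unitary conjugation. The next lemma summarizes the theory of the spherical transform, see \cite[Chapters VII and XIV]{FK94}.

\begin{lemma}\label{spherical}
The spherical functions $\Phi_s$, $s\in\C^n$, on $\Omega$ satisfy $\Phi_{s+a}(A)=(\det A)^a\Phi_s(A)$ and $\Phi_s(A^{-1})=\Phi_{-s}(A)$. The average of $\Phi_s(A\circ kBk^*)$ over unitary $k$ is $\Phi_s(A)\Phi_s(B)$. Moreover, there are positive constants $C_1,C_2,C_3$, depending only on $n$ and $\theta$, with the following properties.
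\begin{enumerate}
\item[\bf a.] If $s\in(\ii\R)^n$ and $a>\delta$, then $|\Phi_s|\leq1$ and
\begin{align*}
\int_\Omega e^{-\tr A}\Phi_{s+a}(A)\,\dd\mu(A)&=C_1\prod_{j=1}^n\Gamma(a-\delta/2+s_j),\\
\int_{0<A<I}\Phi_{s+a}(A)\,\dd\mu(A)&=C_2\prod_{j=1}^n\frac{\Gamma(a-\delta/2+s_j)}{\Gamma(a+1+\delta/2+s_j)}.
\end{align*}
\item[\bf b.] Let $f\in L^1(\mu)$ be continuous and invariant, and let $\widehat f(s)=\int f\Phi_s\,\dd\mu$. If $\widehat fw_\theta$ is integrable on $(\ii\R)^n$, then
$$f(xI)=C_3\int_{(\ii\R)^n}\widehat f(s)x^{-\Sigma s}w_\theta(s)\,|\dd s|.$$
\end{enumerate}
\end{lemma}

In particular, $\E\Phi_s(A\circ B)=\E\Phi_s(A)\,\E\Phi_s(B)$ for independent invariant matrices $A$ and $B$. The spherical transform determines an invariant law, so $\circ$ is commutative and associative in law. See \cite{KK19} for the use of this transform in the study of random matrix products.

Finally, we need the Whittaker functions of $GL(n,\R)$. We integrate over $(0,\infty)^n$ with respect to $\dd^\times y=\prod_j\dd y_j/y_j$. For $a>0$ let $Q_a$ and $Q_a^*$ be the integral operators with kernels
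\begin{equation}\label{baxter}
Q_a(y,y')=\prod_{j=1}^n\left(\frac{y_j'}{y_j}\right)^{a}\exp\Bigg(-\sum_{j=1}^n\frac{y_j'}{y_j}-\sum_{j=1}^{n-1}\frac{y_{j+1}}{y_j'}\Bigg),\qquad Q_a^*(y,y')=Q_a(y',y).
\end{equation}
Our $\psi_s$ is the function $\Psi^n_{-s}$ of \cite[Section 2]{OSZ14}. It satisfies $\psi_s(xy)=x^{\Sigma s}\psi_s(y)$ for $x>0$, and $\psi_{s+a}(y)=(y_1\cdots y_n)^a\psi_s(y)$. For $s\in(\ii\R)^n$ we have $\overline{\psi_s}=\psi_{-s}$ and $|\psi_s|\leq\psi_0$.

\begin{lemma}\label{whittaker}
For $s\in(\ii\R)^n$ and $a,\theta>0$ the following statements hold.
\begin{enumerate}
\item[\bf a.] $Q_a\psi_s=\prod_j\Gamma(a+s_j)\,\psi_s$ and $Q_a^*\psi_s=\prod_j\Gamma(a-s_j)\,\psi_s$.
\item[\bf b.] $\int e^{-y_1}\psi_{s+\theta}(y)\psi_{-s}(y)\,\dd^\times y=\prod_{j,k}\Gamma(\theta+s_j-s_k)$.
\item[\bf c.] The map $f\mapsto\int f\psi_s\,\dd^\times y$ is an isometry from $L^2(\dd^\times y)$ into $L^2((\ii\R)^n,\varpi(s)|\dd s|)$, where $1/\varpi(s)=(2\pi)^nn!\prod_{j\neq k}\Gamma(s_j-s_k)$.
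\end{enumerate}
\end{lemma}

Part {\bf a} is \cite[Corollary 2.2]{GLO08} together with the reflection formula \cite[eq. (2.4)]{OSZ14}. Part {\bf b} is Stade's formula \cite{St02}, see \cite[Corollary 3.7]{OSZ14}. Part {\bf c} is the Plancherel theorem as stated in \cite[Section 2]{OSZ14}.

\section{\bf Hyperbolic complete monotonicity of integrals over graphs}

We consider a finite connected graph with at least two vertices and no loops. Multiple edges are allowed. Let $\V$ be the set of vertices and fix $o\in\V$. Let $E$ be the set of edges, each with a chosen orientation, and let $\vec E$ consist of these edges and their reversals. An edge $e\in\vec E$ goes from $e^-$ to $e^+$, and its reversal is $\bar e$. For $z\in\C^\V$ we write $dz(e)=z_{e^+}-z_{e^-}$. A \emph{cycle} is a closed oriented path whose edges have distinct initial vertices, taken up to cyclic rotation. The path $(e,\bar e)$ counts as a cycle.

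\begin{definition}
{\em A {\it winding function} is a map $\omega:\vec E\to\mathbb{Z}$ such that $\omega(\bar e)=-\omega(e)$ and
$$\omega(\gamma):=\sum_{e\in\gamma}\omega(e)\in\{-1,0,1\}\quad\mbox{for every cycle }\gamma.$$}
\end{definition}

Suppose that the graph is drawn on a cylinder without crossings, and cut the cylinder along its length. The signed number of times that an edge crosses the cut is then a winding function, since a simple closed curve winds at most once around the cylinder. The following theorem is the main result of this section.

\begin{theorem}\label{cylinder}
Let $\omega$ be a winding function and let $f_e$, $e\in E$, be HCM functions. If
\begin{equation}\label{graph integral}
\mathcal{I}(x)=\int_{(0,\infty)^{\V\setminus\{o\}}}\prod_{e\in E}f_e\left(x^{\omega(e)}\frac{y_{e^+}}{y_{e^-}}\right)\prod_{v\neq o}\frac{\dd y_v}{y_v},\qquad y_o=1,
\end{equation}
is finite for all $x>0$, then $\mathcal{I}$ is HCM.
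\end{theorem}

The idea is to write $|\mathcal{I}(xe^{\ii\tau})|^2$ and its derivative in $\tau$ as integrals of nonnegative functions over a suitable complex contour. The construction of the contour requires two lemmas. The first one is a discrete form of Wirtinger's inequality.

\begin{lemma}\label{polygon}
Let $m\geq2$, and let $\varphi_1,\dots,\varphi_m>0$ have sum $\tau<\pi$. For complex numbers $\xi_0,\dots,\xi_m$ with $\xi_m=\xi_0$ we have
$$\sum_{j=1}^m\left(\cot\varphi_j\,|\xi_j-\xi_{j-1}|^2+2\im(\bar\xi_{j-1}\xi_j)\right)\geq\left(1-\frac\tau\pi\right)\sum_{j=1}^m\frac{|\xi_j-\xi_{j-1}|^2}{\sin\varphi_j}.$$
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{polygon}]
Put $\chi_j=\pi\varphi_j/\tau\in(0,\pi)$, $t_0=0$ and $t_j=\chi_1+\dots+\chi_j$. Let $\eta$ be the continuous function on $[0,\pi]$ which solves $\eta''+\eta=0$ on each $(t_{j-1},t_j)$ and satisfies $\eta(t_j)=e^{\ii t_j}\xi_j$. Since $\eta(\pi)=-\eta(0)$, we can expand $\eta$ and $\eta'$ in the functions $e^{\ii kt}$ with $k$ odd. This gives $\int_0^\pi(|\eta'|^2-|\eta|^2)\dd t\geq0$. Integration by parts shows that the $j$th interval contributes
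$$\frac{(|\xi_{j-1}|^2+|\xi_j|^2)\cos\chi_j-2\re(e^{\ii\chi_j}\bar\xi_{j-1}\xi_j)}{\sin\chi_j}=\cot\chi_j\,|\xi_j-\xi_{j-1}|^2+2\im(\bar\xi_{j-1}\xi_j).$$
It remains to observe that, by the concavity of the sine on $[0,\pi]$,
$$\cot\varphi_j-\cot\chi_j=\frac{\sin((1-\tau/\pi)\chi_j)}{\sin\varphi_j\sin\chi_j}\geq\frac{1-\tau/\pi}{\sin\varphi_j}.$$
\end{proof}

The second lemma transfers this inequality from cycles to the whole graph.

\begin{lemma}\label{network}
Let $\omega$ be a winding function, $0\leq\tau<\pi$, $r_e=r_{\bar e}>0$ and $\vartheta\in\R^\V$. Suppose that the angles $\varphi_e=d\vartheta(e)+\tau\omega(e)$ lie in $(-\pi,\pi)$ and that
\begin{equation}\label{balance}
\sum_{e\in\vec E,\ e^-=v}r_e\sin\varphi_e=0\quad\mbox{for all }v\in\V.
\end{equation}
Then $|\varphi_e|\leq\tau$ for all $e$. Moreover, for $\xi\in\C^\V$ the form $\mathcal{Q}(\xi)=\sum_{e\in\vec E}r_ee^{\ii\varphi_e}\bar\xi_{e^-}(\xi_{e^-}-\xi_{e^+})$ satisfies
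\begin{equation}\label{coercive}
\mathcal{Q}(\xi)=\sum_{e\in E}r_e\left(\cos\varphi_e|d\xi(e)|^2+2\sin\varphi_e\im(\bar\xi_{e^-}\xi_{e^+})\right)\geq\left(1-\frac\tau\pi\right)\sum_{e\in E}r_e|d\xi(e)|^2.
\end{equation}
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{network}]
By \eqref{balance}, the terms $\ii r_e\sin\varphi_e|\xi_{e^-}|^2$ in $\mathcal{Q}$ sum to zero. Pairing $e$ with $\bar e$ in the other terms gives the equality in \eqref{coercive}. Its summands do not depend on the orientation, so we may assume that $\varphi_e\geq0$ for $e\in E$.

Then $r_e\sin\varphi_e$ is a nonnegative circulation. By removing one directed cycle at a time, we can write $r_e\sin\varphi_e=\sum_{\gamma\ni e}m_\gamma$, where $m_\gamma>0$ and each cycle $\gamma$ consists of edges with $\varphi_e>0$. For such a cycle we have $0<\sum_{e\in\gamma}\varphi_e=\tau\omega(\gamma)$. Hence $\omega(\gamma)=1$, and the angles along $\gamma$ sum to $\tau$. Every edge with $\varphi_e>0$ lies on one of these cycles, so $\varphi_e\leq\tau$. Finally,
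$$\mathcal{Q}(\xi)=\sum_{e\in E,\ \varphi_e=0}r_e|d\xi(e)|^2+\sum_\gamma m_\gamma\sum_{e\in\gamma}\left(\cot\varphi_e|d\xi(e)|^2+2\im(\bar\xi_{e^-}\xi_{e^+})\right),$$
and we apply Lemma \ref{polygon} to each cycle.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{cylinder}]
{\it Step 1. Reduction to special weights.} We claim that it suffices to treat the weights
\begin{equation}\label{special}
f_e(r)=r^{\nu_e}\exp(-a_er-a_{\bar e}/r),\qquad \nu_e\in\R,\quad a_e,a_{\bar e}>0.
\end{equation}
Suppose that this case is known for all graphs and winding functions. By monotone convergence we may then allow $a_e,a_{\bar e}\geq0$, provided that the integral is finite.

Next let $f_e(r)=e^{-\eta(r+1/r)}g_e(r)$, where $\eta>0$ and $g_e$ is a finite product as in Lemma \ref{bondesson}b. For $r=x^{\omega(e)}y_{e^+}/y_{e^-}$ and $\lambda>0$ we have
$$\Gamma(\lambda)(1+cr)^{-\lambda}=\int_0^\infty\left(\frac{y_{e^-}}{y_*}\right)^\lambda\exp\left(-\frac{y_{e^-}}{y_*}-cx^{\omega(e)}\frac{y_{e^+}}{y_*}\right)\frac{\dd y_*}{y_*}.$$
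Thus each such factor can be replaced by a new path $e^-\to*\to e^+$, with windings $0$ and $\omega(e)$. The extended $\omega$ is again a winding function, so the theorem holds for these weights.

Now let the $g_e$ be arbitrary HCM functions, and approximate them by Lemma \ref{bondesson}b. The logarithms of the approximants are concave in $\log r$ and converge pointwise. Hence they are bounded above by $C(1+|\log r|)$, uniformly, and dominated convergence applies. Letting $\eta\downarrow0$ proves the claim.

\smallskip
{\it Step 2. Analytic continuation and doubling.} Let $L=\{\zeta\in\R^\V:\zeta_o=0\}$ and $N=\dim L$. For the weights \eqref{special}, the function $\mathcal{I}(e^y)$ is a power of $e^y$ times
$$F(y)=\int_L\exp\Bigg(\ell(\zeta)-\sum_{e\in\vec E}a_ee^{d\zeta(e)+y\omega(e)}\Bigg)\dd\zeta,$$
where $\ell$ is a real linear form. We shall check the hypotheses of Lemma \ref{criterion} for $F$.

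Give each $e\in\vec E$ the length $\frac12-\omega(e)$. Every cycle has at least two edges, so its length is nonnegative. Let $h_v$ be the least length of a path from $o$ to $v$. Then $h\in L$ and $dh(e)+\omega(e)\leq\frac12$ on $\vec E$. By antisymmetry, $|dh(e)+\omega(e)|\leq\frac12$. The substitution $\zeta\to\zeta+yh$ now shows that $F$ extends holomorphically to $|\im y|<\pi$.

Fix $y\in\R$ and $\tau_0\in(0,\pi)$. For real $t$, write the variables of integration in $F(y+t)$ and $F(y-t)$ as $u+z$ and $u-z$. We obtain
\begin{equation}\label{double}
Z(t):=2^{-N}F(y+t)F(y-t)=\int_L\int_Le^{2\ell(u)-U(z,t)}\,\dd z\,\dd u,
\end{equation}
where
\begin{gather*}
U=\sum_{v\in\V}\beta_v,\qquad\beta_v(z,t)=\sum_{e\in\vec E,\ e^-=v}c_ee^{dz(e)+t\omega(e)},\\
c_e=c_{\bar e}=a_ee^{du(e)+y\omega(e)}+a_{\bar e}e^{-du(e)-y\omega(e)}.
\end{gather*}
The dependence on $u$ is suppressed. Since $Z(\ii\tau)=2^{-N}|F(y+\ii\tau)|^2$, it remains to prove that $\ii Z'(\ii\tau)\geq0$ for $0\leq\tau\leq\tau_0$.

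Let $K(t)$ be the matrix whose $(v,w)$ entry is the sum of $c_ee^{t\omega(e)}$ over the edges from $v$ to $w$. Put $H=\diag(\beta_v)-K(t)$. For all complex $z$ and $t$ we have
\begin{equation}\label{jacobian}
He^z=0\qquad\mbox{and}\qquad\frac{\partial\beta_v}{\partial z_w}=-e^{-z_v}H_{vw}e^{z_w},
\end{equation}
where $e^z=(e^{z_v})_{v\in\V}$. We denote by $P_v$ the principal minor of $H$ obtained by deleting $v$. Similarly, $P_\gamma$ is obtained by deleting the vertices of a cycle $\gamma$. The empty minor is $1$.

\smallskip
{\it Step 3. The contour.} For $u,\rho\in L$ put $r_e=c_e\exp(\rho_{e^-}+\rho_{e^+})$. We solve \eqref{balance} for $\vartheta\in L$ by continuation in $\tau$, starting from $\vartheta=0$ at $\tau=0$. The equation at $o$ follows from the others. Up to sign, the Jacobian matrix of the remaining equations is the matrix of $\mathcal{Q}$ on $L$. By Lemma \ref{network}, this matrix is positive definite at every solution whose angles lie in $(-\pi,\pi)$. The same lemma shows that for $\tau\leq\tau_0$ all such solutions satisfy $|\varphi_e|\leq\tau_0$, so they form a compact set. The implicit function theorem therefore gives a solution $\vartheta(u,\rho,\tau)$ for all $\tau\in[0,\tau_0]$, with $|\varphi_e|\leq\tau$, which is smooth in all variables. Define
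$$z=\rho+\ii\vartheta(u,\rho,\tau),\qquad J=\det(\partial z/\partial\rho).$$

Call a function \emph{moderate} if its modulus is at most $Ce^{C(|u|+|\rho|)}$ for some $C$, uniformly in $\tau\in[0,\tau_0]$. The functions $r_e$ and $1/r_e$ are moderate. By \eqref{coercive}, so is the inverse of the Jacobian matrix above. Implicit differentiation shows that the first and second derivatives of $\vartheta$ in $(\rho,\tau)$ are moderate.

At the point $(z,\ii\tau)$ we have $e^{2\rho_v}\beta_v=\sum_{e^-=v}r_ee^{\ii\varphi_e}$, and this is real by \eqref{balance}. Since $K(\ii\tau)$ is Hermitian, so is $H$. For $\eta_v=e^{z_v}\xi_v$, a direct computation gives $\eta^*H\eta=\mathcal{Q}(\xi)$. We draw three conclusions at this point.
\begin{enumerate}
\item[(i)] All proper principal minors of $H$ are positive, and their reciprocals are moderate. This follows from \eqref{coercive}, applied to vectors which vanish at some vertex, because the graph is connected.
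\item[(ii)] Put $\kappa=1-\tau_0/\pi$. Taking for $\xi$ the indicator of a vertex and summing over the vertices, we get
$$U\geq\kappa\Lambda,\qquad\mbox{where}\quad\Lambda=\sum_{e\in\vec E}c_ee^{d\rho(e)}\geq C^{-1}e^{(|u|+|\rho|)/C}.$$
The last bound holds because $c_e\geq C^{-1}e^{|du(e)|}$ and the graph is connected.
\item[(iii)] $J>0$. Indeed, the matrix $(\partial\beta_v/\partial\rho_w)_{v,w\neq o}$ is real. By \eqref{jacobian} it is the product of a matrix with determinant $(-1)^NP_o\neq0$ and $\partial z/\partial\rho$. Hence $J$ is real. If $J=0$, this real matrix has a real null vector $\xi\neq0$, and then $(\partial z/\partial\rho)\xi=0$. This is impossible, since the real part of $(\partial z/\partial\rho)\xi$ is $\xi$. Finally, $J$ is continuous in $\tau$ and equals $1$ at $\tau=0$.
\end{enumerate}

\smallskip
{\it Step 4. Deformation of the integral.} On the contour we have
$$|U(z,t)-U(z,\ii\tau)|\leq\Lambda\max_e\left|e^{(t-\ii\tau)\omega(e)}-1\right|.$$
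By (ii), there is $\epsilon\in(0,\pi-\tau_0)$, independent of $u$, $\rho$ and $\tau$, such that $\re U(z,t)\geq\kappa\Lambda/2$ for $|t-\ii\tau|<\epsilon$. For these $t$, the product of $e^{-U}$ and any moderate function decays faster than every exponential in $|u|+|\rho|$. This justifies the differentiations and integrations by parts below. In particular,
$$Z_\tau(t)=\int_L\int_Le^{2\ell(u)-U(z,t)}J\,\dd\rho\,\dd u$$
is holomorphic in the disc $|t-\ii\tau|<\epsilon$.

Let $M$ be the adjugate of $\partial z/\partial\rho$. Its columns have zero divergence in $\rho$. Therefore, for a holomorphic function $g$ and a holomorphic vector field $Y$,
\begin{equation}\label{stokes}
\partial_\tau\big(g(z)J\big)=\dv_\rho\big(g(z)M\partial_\tau z\big),\qquad(\dv_zY)(z)\,J=\dv_\rho\big(MY(z)\big).
\end{equation}
The first identity shows that $\partial_\tau Z_\tau(t)=0$. For fixed $t$, the admissible values of $\tau$ form an interval. Hence the $Z_\tau$ define a single holomorphic function on the union of the discs. By \eqref{double} and the identity theorem, this function is $Z$. Consequently,
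\begin{equation}\label{derivative}
Z'(\ii\tau)=-\int_L\int_Le^{2\ell(u)-U}\,\partial_tU\,J\,\dd\rho\,\dd u,
\end{equation}
where the integrand is evaluated at $(z,\ii\tau)$.

\smallskip
{\it Step 5. The sign of the derivative.} Regard the $\beta_v$ for a moment as independent variables, and let $P(\beta,t)=\det H$. Then $P_v=\partial P/\partial\beta_v$. Put $c(\gamma)=\prod_{e\in\gamma}c_e$. The determinant is a sum over families of vertex-disjoint cycles. In this sum a cycle has weight $-c(\gamma)e^{t\omega(\gamma)}$, and an uncovered vertex $v$ has weight $\beta_v$. Pairing each cycle with its reversal, we obtain
$$\partial_tP=-2\sinh t\sum_{\omega(\gamma)=1}c(\gamma)P_\gamma.$$
Choose a vertex $v(\gamma)$ on each cycle. On the open set where no $P_v$ vanishes, define
$$A_v=2\sinh t\sum_{\omega(\gamma)=1,\ v(\gamma)=v}c(\gamma)\frac{P_\gamma}{P_v},\qquad\mathcal{X}=\partial_t+\sum_{v\in\V}A_v\partial_{\beta_v}.$$
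Then $A_v$ does not depend on $\beta_v$, and $\mathcal{X}P=0$ identically. Thus $\mathcal{X}$ is tangent to the hypersurface $P=0$.

On this hypersurface we use $t$ and the $\beta_v$, $v\neq o$, as coordinates, so that $\partial\beta_o/\partial\beta_v=-P_v/P_o$. The divergence of $\mathcal{X}$ with respect to the volume form $P_o^{-1}\,\dd t\prod_{v\neq o}\dd\beta_v$ is
$$-\frac{\mathcal{X}P_o}{P_o}-\sum_{v\neq o}\frac{P_v}{P_o}\frac{\partial A_v}{\partial\beta_o}=-\frac1{P_o}\frac{\partial(\mathcal{X}P)}{\partial\beta_o}=0.$$
By \eqref{jacobian}, the map $(z,t)\mapsto(\beta(z,t),t)$, with $z_o=0$, is a local parametrization of the hypersurface, and the volume form becomes $\pm\dd t\,\dd z$. In these coordinates $\mathcal{X}=\partial_t+Y\cdot\nabla_z$, where
$$\dv_zY=0\qquad\mbox{and}\qquad\partial_tU+Y\cdot\nabla_zU=\sum_vA_v.$$
The field $Y$ solves the linear system $\partial_t\beta_v+Y\cdot\nabla_z\beta_v=A_v$, $v\neq o$. By (i), it is holomorphic near the contour and moderate on it.

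We apply the second identity in \eqref{stokes} to $e^{-U}Y$. It shows that $e^{-U}(Y\cdot\nabla_zU)J$ has integral zero in $\rho$. So we may replace $\partial_tU$ by $\sum_vA_v$ in \eqref{derivative}, and we arrive at
$$\ii Z'(\ii\tau)=2\sin\tau\int_L\int_Le^{2\ell(u)-U}\sum_{\omega(\gamma)=1}c(\gamma)\frac{P_\gamma}{P_{v(\gamma)}}\,J\,\dd\rho\,\dd u.$$
Here $U$ is real, the minors are positive by (i), and $J>0$ by (iii). Hence $\ii Z'(\ii\tau)\geq0$, and Lemma \ref{criterion} completes the proof.
\end{proof}

\begin{remark}
{\em Several ingredients of this proof have predecessors. The doubling \eqref{double} is Bondesson's hyperbolic substitution \cite{Bo92}. The passage from $z$ to the potential $\beta$ is a complex and twisted version of a change of variables of Sabot, Tarr\`es and Zeng \cite{STZ17}. Cycle expansions of twisted Laplacian determinants are due to Forman \cite{Fo93} and Kenyon \cite{Ke11}, who also treats the annulus. The simplicity of the kernel of $H$ resembles results on magnetic ground states in domains with one hole \cite{HHOO99}.}
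\end{remark}

\section{\bf Integral representations for the survival function}

Let $m$ be holomorphic near the line $\re s=\varepsilon$ and decay exponentially along it. We put
$$\mathcal{G}[m](x)=\int_{(\varepsilon+\ii\R)^n}w_\theta(s)\prod_{j=1}^nm(s_j)x^{-s_j}\,|\dd s|,\qquad x>0.$$
For the gamma quotients below, this integral does not change when $\varepsilon$ moves in an interval free of poles. To see this, apply Cauchy's theorem in $s_1$ with the differences $s_j-s_1$ fixed. The next lemma expresses $S$ as an integral of this type.

\begin{lemma}\label{mellin}
For every Wishart product there is a constant $C>0$ such that $S(x)=Cx^{-n\delta/2}\mathcal{G}[m](x)$, where $\varepsilon>0$, $\varepsilon<b_l-\delta$ for all $l$, and
\begin{equation}\label{multiplier}
m(s)=\frac{\Gamma(s)}{\Gamma(1+\delta+s)}\prod_{k=1}^p\Gamma(a_k+s)\prod_{l=1}^q\Gamma(b_l-\delta-s).
\end{equation}
\end{lemma}

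\begin{proof}[\bf Proof of Lemma \ref{mellin}]
Suppose first that $b_l>2\delta$ for all $l$. Choose $\sigma>\delta$ such that $b_l-\sigma>\delta$ for all $l$. The function $f(A)=(\det A)^\sigma\mathbb{P}(X>A)$ is continuous and invariant. It belongs to $L^1(\mu)$, because $\sigma>\delta$ and $\E(\det X)^\sigma<\infty$. The measure $\mu$ is preserved by $A\mapsto X\circ A$, so
$$\widehat f(s)=\E\int_{0<A<I}\Phi_{s+\sigma}(X\circ A)\,\dd\mu(A)=\E\Phi_{s+\sigma}(X)\int_{0<A<I}\Phi_{s+\sigma}\,\dd\mu.$$
By Lemma \ref{spherical}a, this equals $C'\prod_jm(\sigma-\delta/2+s_j)/\prod_l\Gamma_\Omega(b_l)$, where $C'>0$ does not depend on $\sigma$ or on the $b_l$. Lemma \ref{spherical}b gives the assertion for $\varepsilon=\sigma-\delta/2$, and hence for every admissible $\varepsilon$.

Now fix $\varepsilon>0$ and multiply the identity by $\prod_l\Gamma_\Omega(b_l)$. By \eqref{wishart} and Stirling's formula, both sides are then holomorphic in the region $\re b_l>\delta+\varepsilon$. Analytic continuation removes the restriction $b_l>2\delta$.
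\end{proof}

The following theorem connects these integrals with Section 3. In it $\theta$ may be any positive number.

\begin{theorem}\label{barnes}
Let $\theta>0$, $n\geq1$, $\delta=(n-1)\theta$ and $N\geq2$. Let $m(s)=\prod_{k=1}^N\Gamma(c_k\pm s)$, where each factor has its own sign and $c_k\pm\varepsilon>0$ with that sign. Then the following statements hold.
\begin{enumerate}
\item[\bf a.] The function $\mathcal{G}[m]$ is HCM.
\item[\bf b.] If the first factor of $m$ is $\Gamma(s)$ and $a>\delta$, then $\mathcal{G}[\widetilde m]$ is HCM, where
$$\widetilde m(s)=\frac{\Gamma(a+s)}{\Gamma(a+\theta+s)}\,m(s).$$
\end{enumerate}
\end{theorem}

\begin{proof}[\bf Proof of Theorem \ref{barnes}]
Throughout the proof, $s\in(\ii\R)^n$, and $C$ denotes positive constants independent of $x$ and $s$.

{\bf a.} Let $R_k$ be $Q_{c_k+\varepsilon}$ or $Q^*_{c_k-\varepsilon}$, according to the sign in the $k$th factor, and let $R=R_1\cdots R_N$. The kernels \eqref{baxter} are dominated by bounded integrable functions of the ratios $y'_j/y_j$. Hence $R_1(y,\cdot)$ and $(R_2\cdots R_N)(\cdot,y')$ belong to $L^2(\dd^\times y)$. Their Whittaker transforms are given by Lemma \ref{whittaker}a, and they converge absolutely because $|\psi_s|\leq\psi_0$. Parseval's identity gives
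\begin{equation}\label{kernel}
R(y,y')=\int_{(\ii\R)^n}\psi_s(y)\psi_{-s}(y')\prod_jm(\varepsilon+s_j)\,\varpi(s)|\dd s|.
\end{equation}

For a function $f$ which is homogeneous of degree zero, let $\langle f\rangle$ be the integral of $f(1,y_2,\dots,y_n)$ with respect to $\prod_{j\geq2}\dd y_j/y_j$. Put $D(y)=\prod_j(y_j/y_1)^\theta$. Integrating out the common scale in Lemma \ref{whittaker}b, we obtain
\begin{equation}\label{density}
\Gamma(n\theta)\langle D|\psi_s|^2\rangle=\prod_{j,k}\Gamma(\theta+s_j-s_k),\qquad\mbox{so that}\qquad\langle D|\psi_s|^2\rangle\varpi(s)=Cw_\theta(s).
\end{equation}
Set $y'=xy$ in \eqref{kernel}, multiply by $D(y)$ and integrate. By \eqref{density} the double integral converges absolutely, and
\begin{equation}\label{trace formula}
\langle D(y)R(y,xy)\rangle=Cx^{n\varepsilon}\mathcal{G}[m](x).
\end{equation}

The left-hand side is the integral of
$$D(y^{(0)})\prod_{k=1}^NR_k(y^{(k-1)},y^{(k)}),\qquad\mbox{where}\quad y_1^{(0)}=1\quad\mbox{and}\quad y^{(N)}=xy^{(0)}.$$
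Place the variable $y_j^{(k)}$, $0\leq k<N$, at the point $(j,k)$ of the cylinder $\R\times(\R/N\mathbb{Z})$. By \eqref{baxter}, the kernel $R_k$ is a product of HCM functions of the ratios along certain segments. These are the segments from $(j,k-1)$ to $(j,k)$, together with one diagonal of each square $[j,j+1]\times[k-1,k]$, $1\leq j<n$. The segments form a connected graph without loops or crossings. The variable $x$ occurs exactly on the segments with $k=N$, as the twist in \eqref{graph integral} for the cut at height $N-\frac12$. The factor $D$ is a product of powers of the ratios along the segments with $k=1$, so it can be absorbed into their weights. Thus \eqref{trace formula} is a finite integral of the form \eqref{graph integral}, and Theorem \ref{cylinder} applies.

{\bf b.} Here $\varepsilon>0$ and $R_1=Q_\varepsilon$. Put $c=a+\varepsilon$, and define
$$Bf(y)=\int_0^1t^{c-\delta-1}(1-t)^{n\theta-1}f(ty_1,y_2,\dots,y_n)\,\dd t.$$
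Since $\delta+\theta=n\theta$, the substitution $t=1/(1+u)$ gives
$$\int_0^1t^{c-\delta-1}(1-t)^{n\theta-1}\left(\frac rt\right)^{c+\theta}e^{-r/t}\,\dd t=\Gamma(n\theta)r^{c-\delta}e^{-r}.$$
The variable $y_1$ enters $Q_{c+\theta}(y,y')$ only through $r=y_1'/y_1$. Hence
\begin{equation}\label{intertwining}
D(y)\,(BQ_{c+\theta})(y,y')=\Gamma(n\theta)\,Q_c(y,y')D(y').
\end{equation}
Multiply \eqref{intertwining} by $\psi_{-s}(y)\psi_s(y')$ and integrate with $y_1=1$. The integrand is unchanged when $y$ and $y'$ are multiplied by the same number. On the right-hand side we may therefore use the normalization $y_1'=1$ and integrate in $y$ first. Lemma \ref{whittaker}a yields
\begin{equation}\label{modified}
\langle D\psi_{-s}B\psi_s\rangle=\Gamma(n\theta)\prod_j\frac{\Gamma(c+s_j)}{\Gamma(c+\theta+s_j)}\,\langle D|\psi_s|^2\rangle.
\end{equation}
The same computation with $s=0$ shows that all these integrals converge absolutely.

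We have $\langle D(y)|\psi_s(ty_1,y_2,\dots,y_n)|^2\rangle=t^\delta\langle D|\psi_s|^2\rangle$. So the Cauchy--Schwarz inequality gives $\langle D|\psi_s|\,B|\psi_s|\rangle\leq C\langle D|\psi_s|^2\rangle$. This justifies Fubini's theorem, and \eqref{kernel}, \eqref{density} and \eqref{modified} lead to
$$\langle D(y)(BR)(y,xy)\rangle=Cx^{n\varepsilon}\mathcal{G}[\widetilde m](x).$$
This is an integral over the same graph as before. Only one weight has changed: the function $r^\varepsilon e^{-r}$ of $r=y_1^{(1)}/y_1^{(0)}$ is replaced by
$$\int_0^1t^{c-\delta-1}(1-t)^{n\theta-1}\left(\frac rt\right)^\varepsilon e^{-r/t}\,\dd t=r^\varepsilon e^{-r}\int_0^\infty e^{-ru}\frac{u^{n\theta-1}}{(1+u)^{a+\theta}}\,\dd u.$$
Since $a>\delta$, the last integral is a multiple of the Laplace transform of an HCM probability density. It is HCM by parts {\bf c} and {\bf d} of Lemma \ref{bondesson}, and Theorem \ref{cylinder} applies again.
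\end{proof}

The case $\theta=1$ gives a result on Tur\'an determinants of every order.

\begin{corollary}\label{turan}
Let $g$ be the density of a product of at least two independent random variables, each of them gamma or inverse gamma. For every $n\geq1$, the function
$$(-1)^{n(n-1)/2}\det\left[\left(x\frac{\dd}{\dd x}\right)^{j+k}g(x)\right]_{j,k=0}^{n-1}$$
is HCM. In particular, it has no zeros in $\C\setminus(-\infty,0]$.
\end{corollary}

\begin{proof}[\bf Proof of Corollary \ref{turan}]
After a change of scale, $xg(x)=C\int_{\ii\R}m(s)x^{-s}|\dd s|$ with $m$ as in Theorem \ref{barnes}a. Moreover, $w_1(s)=(-1)^{n(n-1)/2}\prod_{j<k}(s_j-s_k)^2$. By Heine's formula, $\mathcal{G}[m]$ is a positive multiple of the stated expression with $xg$ in place of $g$. Replacing $g$ by $xg$ multiplies the determinant by $x^n$.
\end{proof}

For the gamma-gamma density and $n=2$, the positivity of this function is the geometric concavity proved in \cite{BPV11}.

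\section{\bf Infinite divisibility and ageing properties of matrix products}

We begin with the matrix counterpart of \cite[Theorem 5]{BPSS26}.

\begin{theorem}\label{survival}
Let $X$ be a Wishart product, and suppose that $\alpha_k\in\{1,1-\theta\}$ for some $k$. Then the following statements hold.
\begin{enumerate}
\item[\bf a.] The survival function $S$ of $\lambda_{\min}(X)$ is HCM.
\item[\bf b.] The function $-\log S$ is a Thorin--Bernstein function.
\item[\bf c.] The hazard rate is a Stieltjes function, and the Mills ratio is a complete Bernstein function.
\end{enumerate}
\end{theorem}

\begin{proof}[\bf Proof of Theorem \ref{survival}]
{\bf a.} Suppose first that $p+q\geq2$. If $\alpha_k=1$, then $\Gamma(a_k+s)$ cancels the denominator in \eqref{multiplier}, and Theorem \ref{barnes}a applies with $N=p+q$. If $\alpha_k=1-\theta$, then the denominator is $\Gamma(a_k+\theta+s)$, and Theorem \ref{barnes}b applies with $a=a_k$ and $N=p+q$. In both cases $S$ is HCM by Lemma \ref{mellin}.

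If $p+q=1$, we apply this result to $X\circ(W/a)$, where $W$ is an independent Wishart matrix with shape $a$. As $a\to\infty$, the matrix $W/a$ tends to $I$ in probability. The survival functions therefore converge pointwise to the continuous positive function $S$, which is HCM by Lemma \ref{bondesson}a.

{\bf b. \& c.} Since $S(0^+)=1$, Lemma \ref{bondesson}c shows that $S$ has the form \eqref{thorin}. This proves {\bf b}, and the hazard rate is $c+\int_0^\infty(x+t)^{-1}\dd T(t)$. Its reciprocal is a complete Bernstein function by \cite[Theorem 7.3]{SSV12}.
\end{proof}

The next theorem is the main result of the paper. It holds for all $n$, $p$, $q$ and all shapes allowed in Definition \ref{def product}.

\begin{theorem}\label{trace}
The trace of every Wishart product is a generalized gamma convolution. In particular, it is infinitely divisible, self-decomposable and unimodal.
\end{theorem}

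\begin{proof}[\bf Proof of Theorem \ref{trace}]
Let $W$ be a Wishart matrix with shape $1+\delta$, independent of the Wishart product $X$. Its Lebesgue density on $\Omega$ is proportional to $e^{-\tr A}$. A translation gives $\mathbb{P}(W>A)=e^{-\tr A}$ for $A\in\Omega$. Therefore
$$\mathbb{P}\big(\lambda_{\min}(X^{-1}\circ W)>x\big)=\mathbb{P}(W>xX)=\E e^{-x\tr X}.$$
Since $(A\circ B)^{-1}=A^{-1}\circ B^{-1}$, the matrix $X^{-1}\circ W$ is a Wishart product, and one of its parameters $\alpha_k$ equals $1$. By Theorem \ref{survival}, the Laplace transform of $\tr X$ is HCM, and Lemma \ref{bondesson}c proves the first assertion. The other properties are shared by all generalized gamma convolutions \cite{Bo92}.
\end{proof}

The NWU property itself can be characterized for all shapes by a direct argument. The threshold is the same as in \cite{BPSS26}, with $\alpha_k$ in place of $a_k$.

\begin{theorem}\label{ageing}
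For a Wishart product $X$ the following statements are equivalent.
\begin{enumerate}
\item[\bf a.] $p\geq1$ and $\min_k\alpha_k\leq1$.
\item[\bf b.] $S$ is completely monotone.
\item[\bf c.] $\lambda_{\min}(X)$ is DFR.
\item[\bf d.] $\lambda_{\min}(X)$ is NWU.
\end{enumerate}
Moreover, if $p+q\geq2$, then $\lambda_{\min}(X)$ is not NBU.
\end{theorem}

\begin{proof}[\bf Proof of Theorem \ref{ageing}]
Suppose that $\alpha_1\leq1$. In law we have $X=Y\circ W_1$, with $Y$ independent of $W_1$. Hence
$$S(x)=\mathbb{P}(W_1>xY^{-1})=\frac1{\Gamma_\Omega(a_1)}\,\E\int_\Omega\det(A+xY^{-1})^{\alpha_1-1}e^{-\tr A-x\tr Y^{-1}}\,\dd A.$$
Here $\det(A+xY^{-1})=\det A\prod_j(1+t_jx)$, where the $t_j>0$ are the eigenvalues of $A^{-1}\circ Y^{-1}$. The integrand is completely monotone in $x$, so {\bf a} implies {\bf b}. The implications from {\bf b} to {\bf c} and from {\bf c} to {\bf d} were recalled in Section 2.

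Suppose that {\bf a} fails. The diagonal entries of $W_k^{-1}$ are inverse gamma variables with shape $\alpha_k>1$, so they have finite means. Since $\lambda_{\min}(A\circ B)\geq\lambda_{\min}(A)\lambda_{\min}(B)$, we obtain
$$\E\frac1{\lambda_{\min}(X)}\leq\prod_k\E\tr W_k^{-1}\prod_l\E\tr V_l<\infty.$$
Thus $1-S(x)=o(x)$ as $x\to0$. The NWU property would give $S(x)\geq S(x/j)^j\to1$ as $j\to\infty$, for every $x>0$. This is impossible, so {\bf d} fails.

Finally, let $t\geq1$. Integrating \eqref{wishart} over $tI<A<(t+1)I$, or over $A<I/t$, shows that each factor in \eqref{product} exceeds $tI$ with probability at least $C^{-1}e^{-Ct}$. Therefore $-\log S(x)=O(x^{1/(p+q)})$ as $x\to\infty$. On the other hand, the NBU property implies $S(jx)\leq S(x)^j$, and hence exponential decay. These are incompatible when $p+q\geq2$.
\end{proof}

For products of Gaussian matrices, the preceding theorems give a complete classification.

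\begin{corollary}\label{gaussian}
Let $G_1,\dots,G_M$ be independent standard Gaussian matrices over $\mathbb{F}$, where $G_k$ has size $d_{k-1}\times d_k$, and let $\Pi=G_1\cdots G_M$. Let $\nu\geq0$ be the difference between the two smallest of the numbers $d_0,\dots,d_M$, counted with multiplicity. Let $\lambda$ be the smallest nonzero squared singular value of $\Pi$.
\begin{enumerate}
\item[\bf a.] The squared Frobenius norm $\tr(\Pi^*\Pi)$ is a generalized gamma convolution.
\item[\bf b.] If $\mathbb{F}=\R$ and $\nu\leq1$, or if $\mathbb{F}=\C$ and $\nu=0$, then $\lambda$ is NWU. Moreover, its survival function is HCM, its hazard rate is a Stieltjes function, and its Mills ratio is a complete Bernstein function.
\item[\bf c.] In all other cases $\lambda$ is not NWU.
\end{enumerate}
\end{corollary}

\begin{proof}[\bf Proof of Corollary \ref{gaussian}]
We use the usual reduction to square matrices, see \cite{IK14}. Let $n=d_j$ be the least dimension. Put $\Pi_1=G_1\cdots G_j$ and $\Pi_2=G_{j+1}\cdots G_M$, where an empty product is $I$. The nonzero squared singular values of $\Pi$ are the eigenvalues of $(\Pi_1^*\Pi_1)\circ(\Pi_2\Pi_2^*)$.

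Write $G_j=U(G_j^*G_j)^{1/2}$, where $U^*U=I$. Then $G_{j-1}U$ is a standard Gaussian matrix with $n$ columns, independent of $G_j$. By induction, $\Pi_1^*\Pi_1$ is a Wishart product with shapes $\theta d_0,\dots,\theta d_{j-1}$. The same argument applies to $\Pi_2\Pi_2^*$. So we obtain a Wishart product with $q=0$ and shapes $\theta d_k$, $k\neq j$. Part {\bf a} follows from Theorem \ref{trace}.

The least of the parameters $\alpha_k$ is $\theta(\nu+1)$. It equals $\frac12=1-\theta$ when $\mathbb{F}=\R$ and $\nu=0$. It equals $1$ in the other two cases of {\bf b}, and it exceeds $1$ otherwise. Now apply Theorems \ref{survival} and \ref{ageing}.
\end{proof}

\begin{remark}
{\em For $n\geq2$ there is a gap between Theorems \ref{survival} and \ref{ageing}. If $\min_k\alpha_k<1$ and no $\alpha_k$ equals $1$ or $1-\theta$, we have proved that $S$ is completely monotone, but not that it is HCM. These shapes do not occur for products of Gaussian matrices. Scale matrices which are not multiples of the identity are also outside the scope of our method.}
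\end{remark}

\section{\bf Summary}

We have proved that the HCM class is closed under convergent integration over graphs in which every cycle winds at most once. Spherical and Whittaker transforms turn the Laplace transform of the trace of a Wishart product into such an integral, over a lattice on a cylinder. It follows that this trace is a generalized gamma convolution, for any number of independent nonsingular Wishart and inverse Wishart factors with identity scale. We have also characterized the NWU property of the smallest eigenvalue of such a product. When some $\alpha_k$ is $1$ or $1-\theta$, and in particular for every product of standard Gaussian matrices with the NWU property, the survival function is HCM and the hazard rate is a Stieltjes function.

\end{document}
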